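# CP-irreducible doubly nonnegative matrices of order six and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Anstreicher and Dür proved that every $5\times5$ doubly nonnegative (DNN) matrix is a completely positive (CP) matrix plus at most one extreme DNN matrix. The reason is that a face of the $5\times 5$ DNN cone containing no nonzero CP matrix has dimension at most one. In this paper we extend both statements to larger orders $n$. We: (i) classify the $6\times6$ matrices lying in such faces, and show that every $6\times6$ DNN matrix is a CP matrix plus at most three extreme matrices, three being best possible; (ii) show that for every $n\ge8$ the largest dimension of such a face is exactly $\binom{n-2}{2}-2$; and (iii) show that the number of extreme summands needed in the worst case is $n^2/2-O(n\log n)$. For $n=7$ we show only that the largest dimension lies between 6 and 8.

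*Keywords:* Completely positive matrices; Doubly nonnegative matrices; Faces; Extreme rays

## 1. Introduction

Many nonconvex quadratic programs can be written as linear programs over the cone of completely positive (CP) matrices, and the doubly nonnegative (DNN) cone is the usual tractable substitute for it. With $\mathcal S_n$ the space of symmetric $n\times n$ matrices, the two cones are
$$
\mathcal C_n=\{NN^T: N\ge0\},\qquad \mathcal D_n=\{X\in\mathcal S_n: X\succeq0,\ X\ge0\}.
$$
They coincide exactly when $n\le4$ [14].

Following Burer, Anstreicher and Dür [5], call a matrix *bad* if it lies in $\mathcal D_n\setminus\mathcal C_n$, and *extremely bad* if it also generates an extreme ray of $\mathcal D_n$. A nonzero $X\in\mathcal D_n$ is *CP-irreducible* if $X-Y\notin\mathcal D_n$ for every nonzero $Y\in\mathcal C_n$. The main result of [5], its Corollary 2, says that every CP-irreducible $5\times5$ matrix is extremely bad. Consequently every bad $5\times5$ matrix is a CP matrix plus one extremely bad matrix.

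Two numbers measure what remains of this in order $n$. Call a face $\mathcal F$ of $\mathcal D_n$ *CP-free* if $\mathcal F\cap\mathcal C_n=\{0\}$. The CP-irreducible matrices are precisely the nonzero elements of CP-free faces. Let $\delta(n)$ be the largest dimension of a CP-free face. Let $\beta(n)$ be the least $k$ such that every $X\in\mathcal D_n$ is a CP matrix plus at most $k$ extremely bad matrices. The result of [5] is that $\delta(5)=\beta(5)=1$. We prove that
$$
\delta(6)=\beta(6)=3,\qquad \delta(n)=\binom{n-2}{2}-2\quad(n\ge8),\qquad \frac{n^2}{2}-O(n\log n)\le\beta(n)\le\delta(n).
$$
For $n=7$ we obtain only $6\le\delta(7)\le8$, and we do not determine $\beta(n)$ exactly for $n\ge7$.

The extreme rays of $\mathcal D_n$ were studied by Ycart [16], who described them for $n\le6$, and by Hamilton-Jester and Li [10]. Gouveia and Lourenço [9] related them to self-dual polyhedral cones. Work since [5] has also treated the separation of bad matrices [6,7], the boundary of $\mathcal C_5$ [15], and the extreme copositive matrices of orders five and six [11,1]. To our knowledge, neither $\delta(n)$ nor $\beta(n)$ was known for any $n\ge6$.

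Section 2 expresses the dimension of a CP-free face through the rank of a matrix and the non-edges of a graph. Section 3 bounds this dimension by a winding number argument, which also gives a new proof of the result of [5]. Section 4 classifies the CP-irreducible matrices of order six. Section 5 constructs the faces that give the lower bounds, collects the results in Corollary 2, and applies them to DNN relaxations.

Throughout, $e$ is the all-ones vector and $X_{II}$ is the principal submatrix of $X$ indexed by $I$. The graph $G(X)$ has vertices $1,\dots,n$ and an edge $ij$ whenever $i\ne j$ and $X_{ij}\ne0$. A *non-edge* of a graph is a pair of distinct nonadjacent vertices. We use two classical facts: a DNN matrix is CP if its rank is at most two [3], or if its graph is bipartite [2].

## 2. The CP-free faces of $\mathcal D_n$

In this section we turn the dimension of a CP-free face into a counting problem. We first recall the standard description of faces, which underlies the extremality criteria in [10,16]. The smallest face of $\mathcal D_n$ containing $X$ is
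$$
\begin{aligned}
\mathcal F(X)&=\{W\in\mathcal D_n: X-\varepsilon W\in\mathcal D_n\text{ for some }\varepsilon>0\}\\
&=\{W\in\mathcal D_n:\operatorname{Range}(W)\subseteq\operatorname{Range}(X),\ W_{ij}=0\text{ whenever }X_{ij}=0\},
\end{aligned}
$$
and every face has this form.

Let $r=\operatorname{rank}(X)$. Let $V$ be an $n\times r$ matrix with the same range as $X$, and with rows $v_1^T,\dots,v_n^T$. The span of $\mathcal F(X)$ consists of the matrices $VQV^T$ with $Q\in\mathcal S_r$ and
$$
v_i^TQv_j=0\quad\text{whenever }X_{ij}=0. \tag{1}
$$
Indeed, for such $Q$ we have $X\pm\varepsilon VQV^T\in\mathcal F(X)$ when $\varepsilon$ is small. Writing $\rho(X)$ for the rank of the linear system (1), we get
$$
\dim\mathcal F(X)=\binom{r+1}{2}-\rho(X). \tag{2}
$$

A nonzero $X$ is CP-irreducible if and only if $\mathcal F(X)$ is CP-free. Since $\mathcal F(X)$ is a face, this means that it contains no $ff^T$ with $0\ne f\ge0$.

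**Definition 1.** A graph $G$ on $\{1,\dots,n\}$ is *admissible* for $X\in\mathcal D_n$ if it contains $G(X)$ and no nonzero nonnegative vector in $\operatorname{Range}(X)$ is supported on a clique of $G$.

Thus a nonzero $X$ is CP-irreducible if and only if $G(X)$ is admissible, which is Theorem 4 of [5]. Allowing larger graphs lets us discard the redundant equations in (1).

**Lemma 1.** *A CP-irreducible matrix $X$ has an admissible graph with exactly $\rho(X)$ non-edges. Moreover, $\rho(X)\ge2$.*

**Proof.** Choose $\rho(X)$ independent equations in (1). Each belongs to a pair $ij$ with $v_i,v_j\ne0$. Here $i\ne j$, because $X_{ii}=0$ forces $v_i=0$. Let $G$ have these pairs as its non-edges.

Suppose $f=Vz\ge0$ is supported on a clique of $G$. Then $Q=zz^T$ satisfies the chosen equations, and hence all of (1). So $ff^T\in\mathcal F(X)$ and $f=0$. Thus $G$ is admissible.

If $G$ were complete, any nonzero column of $X$ would contradict admissibility. If $ij$ were its only non-edge, column $i$ would do so, since it is nonzero and vanishes at $j$. $\square$

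The next lemma relates $\beta(n)$ to $\delta(n)$. Its second part is the generic point argument used for the cp-rank in [4,12].

**Lemma 2.** *We have $\beta(n)\le\delta(n)$. If $\mathcal F$ is a polyhedral CP-free face of $\mathcal D_n$, then $\beta(n)\ge\dim\mathcal F$.*

**Proof.** Given $X\in\mathcal D_n$, choose $Y$ of largest trace in the compact set $\{Y\in\mathcal C_n:X-Y\in\mathcal D_n\}$. Then $\mathcal F(X-Y)$ is CP-free. By Carathéodory's theorem, $X-Y$ is a sum of at most $\delta(n)$ extreme elements of this face, and these are extremely bad.

For the second claim, choose $X\in\mathcal F$ outside the finitely many subspaces spanned by fewer than $\dim\mathcal F$ extreme rays of $\mathcal F$. Suppose $X$ is a CP matrix plus $k$ extremely bad matrices. All the summands lie in $\mathcal F$, so the CP summand is zero and $k\ge\dim\mathcal F$. $\square$

## 3. CP-irreducible matrices of large rank

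In this section we prove the upper bound on $\delta(n)$. By (2) and Lemma 1, the difficulty lies with matrices of rank at least $n-2$.

Let $X$ be CP-irreducible with $\operatorname{rank}(X)\ge n-2$, and let $G$ be admissible for $X$. Take an $n\times2$ matrix whose columns span $\operatorname{Null}(X)$, and denote its rows by $g_1,\dots,g_n\in\mathbb R^2$. Then $f\in\operatorname{Range}(X)$ if and only if $\sum_jf_jg_j=0$. In particular,
$$
\sum_jX_{ij}g_j=0\qquad(i=1,\dots,n). \tag{3}
$$
By admissibility, the convex hull of the vectors $g_i$ indexed by a clique of $G$ misses the origin. These vectors therefore lie in an open half-plane bounded by a line through the origin. Hence no $g_i$ is zero, and adjacent vertices never have opposite directions.

For an edge $ij$, let $\theta_{ij}\in(-\pi,\pi)$ be the signed angle from $g_i$ to $g_j$. The half-plane property gives
$$
\theta_{ij}+\theta_{jk}=\theta_{ik}\quad\text{for every triangle }ijk\text{ of }G. \tag{4}
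$$
For an oriented cycle $C$ of $G$, let $\ell(C)$ be its length. Its *winding number* $w(C)\in\mathbb Z$ is the sum of the angles along $C$ divided by $2\pi$. We have $\ell(C)>2|w(C)|$, and triangles have winding number zero.

The next lemma is the key step. The circulation in its proof was used by Lovász and Schrijver [13] for matrices with nonpositive off-diagonal entries. We combine it with the familiar representation of distance on a line as an integral of cuts.

**Lemma 3.** *The graph $G$ contains an oriented cycle $C$ with $\ell(C)<4w(C)$.*

**Proof.** Put $\varphi_{ij}=X_{ij}\det(g_i,g_j)$. Then $\varphi_{ji}=-\varphi_{ij}$, and $\sum_j\varphi_{ij}=0$ by (3). So the positive values $\varphi_{ij}$ form a circulation. Decompose it into a possibly empty family of directed cycles $C_k$ with weights $\lambda_k>0$. These are cycles of $G$, and $0<\theta_{ij}<\pi$ on each of their arcs.

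After rotating the plane, we may write $g_i=y_i(1,t_i)$ with every $y_i\neq0$. Then $Xy=0$ and $\det(g_i,g_j)=y_iy_j(t_j-t_i)$. For $s\in\mathbb R$, let $f(s)$ have entries $y_i$ where $t_i\le s$, and zeros elsewhere. Since $Xy=0$,
$$
f(s)^TXf(s)=-f(s)^TX\bigl(y-f(s)\bigr)=-\sum_{t_i\le s<t_j}X_{ij}y_iy_j .
$$
Integrating gives
$$
\int_{\mathbb R}f(s)^TXf(s)\,ds=-\sum_{\varphi_{ij}>0}\operatorname{sign}(y_iy_j)\,\varphi_{ij}.
$$
Along $C_k$ the direction of $g_i$ turns counterclockwise in steps smaller than $\pi$. It crosses the vertical axis $2w(C_k)$ times, and does so exactly on the arcs with $y_iy_j<0$. Therefore
$$
\int_{\mathbb R}f(s)^TXf(s)\,ds=\sum_k\lambda_k\bigl(4w(C_k)-\ell(C_k)\bigr). \tag{5}
$$

It remains to show that the left side of (5) is positive. The integrand is a nonnegative, right-continuous step function. If the integral vanishes, then $Xf(s)=0$ for every $s$. Choose $i$ with $X_{ii}>0$. The jump of $f$ at $s=t_i$ lies in $\operatorname{Null}(X)$, so
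$$
\sum_{j:\,t_j=t_i}X_{ij}y_j=0.
$$
Hence some $j$ has $X_{ij}>0$, $t_j=t_i$ and $y_iy_j<0$. The adjacent vertices $i$ and $j$ then have opposite directions, a contradiction. $\square$

**Lemma 4.** *If $C$ is an oriented cycle of $G$ with $w(C)\ge2$, then every vertex outside $C$ has at least two non-neighbors on $C$.*

**Proof.** Suppose $u\notin C$ is adjacent to every vertex of $C$ except possibly $x$. Let the path $C-x$ run from $a$ to $b$. By (4), its angles sum to $\theta_{ub}-\theta_{ua}<2\pi$. The two edges at $x$ add less than $2\pi$, so $w(C)<2$. $\square$

For extreme matrices, the rank bound in the next theorem is known [10].

**Theorem 1.** *Let $n\ge5$ and let $X\in\mathcal D_n$ be CP-irreducible. Then $\operatorname{rank}(X)\le n-2$. If $\operatorname{rank}(X)=n-2$, then:*

(i) *$\rho(X)\ge2n-7$;*

(ii) *if $n\le6$, every admissible graph has a chordless 5-cycle of winding number two, and $\rho(X)\ge2n-5$.*

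**Proof.** Assume $\operatorname{rank}(X)\ge n-2$ and let $G$ be admissible. By Lemma 3, there is a shortest oriented cycle $C$ whose length $\ell$ and winding number $m$ satisfy $\ell<4m$. Since $m\ne0$, the vectors $g_i$ do not all lie on a line through the origin. So $\operatorname{rank}(X)=n-2$. If $m=1$, then $C$ is a triangle, contrary to (4). Thus $m\ge2$ and $\ell\ge5$.

Suppose a chord joins two vertices at distance $s$ along $C$, where $2\le s\le\ell/2$. It splits $C$ into two shorter cycles, of lengths $s+1$ and $\ell-s+1$, whose winding numbers $m_1,m_2$ sum to $m$. By the choice of $C$,
$$
s+1\ge4m_1,\qquad \ell-s+1\ge4m_2. \tag{6}
$$
This excludes three kinds of chords.

- If $s=2$, then $m_1=0$, and (6) gives $\ell-1\ge4m$, which is false.
- If $s=5$, then $m_1\le1$, and (6) gives $\ell-4\ge4m-4$, which is false.
- If $\ell\in\{8,9\}$, then $m\ge3$, and adding the inequalities (6) gives $\ell+2\ge12$, which is false.

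So the number of non-edges among the vertices of $C$ is at least $\ell$ if $\ell\le7$, is $\ell(\ell-3)/2$ if $\ell\in\{8,9\}$, is at least $15$ if $\ell=10$, and is at least $2\ell$ if $\ell\ge11$. In all cases it is at least $2\ell-7$. Lemma 4 supplies $2(n-\ell)$ further non-edges. Taking $G$ from Lemma 1 proves (i).

Now let $n\le6$. If $\ell=6$, all chords join opposite vertices of $C$, so $G$ is bipartite. Then $X$ is CP, which is impossible. Hence $\ell=5$ and $m=2$, the cycle $C$ is chordless, and $G$ has at least $5+2(n-5)$ non-edges. This proves (ii). $\square$

**Corollary 1.** *For every $n\ge5$, $\ \delta(n)\le\binom{n-2}{2}-2$.*

**Proof.** Let $X$ be CP-irreducible. If $\operatorname{rank}(X)\le n-3$, apply (2) and Lemma 1. Otherwise $\operatorname{rank}(X)=n-2$. By (2) and Theorem 1, $\dim\mathcal F(X)$ is then at most $1$ for $n=5$, at most $3$ for $n=6$, and at most
$$
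\binom{n-1}{2}-(2n-7)=\binom{n-2}{2}-(n-5)
$$
for $n\ge7$. $\square$

For $n=5$, Corollary 1 says that every CP-irreducible matrix is extreme, which recovers the result of [5].

## 4. The CP-irreducible matrices of $\mathcal D_6$

In this section we list the CP-irreducible matrices of order six. For a matrix of rank three we write $X=VV^T$, with rows $v_i\in\mathbb R^3$, and put $K=\operatorname{Cone}(v_1,\dots,v_6)$. This cone is three-dimensional and lies in its dual $K^*$, so it is the cone over a polygon. For a matrix of rank four we use the vectors $g_i$ of Section 3.

**Theorem 2.** *A matrix $X\in\mathcal D_6$ is CP-irreducible if and only if, after a simultaneous permutation of its rows and columns, one of the following holds:*

(i) *$\operatorname{rank}(X)=3$ and the leading $5\times5$ principal submatrix is extremely bad;*

(ii) *$\operatorname{rank}(X)=3$, the vectors $v_1,\dots,v_6$ generate six distinct extreme rays of $K$ in cyclic order, and $X_{14}=X_{25}=X_{36}=0$;*

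(iii) *$\operatorname{rank}(X)=4$, the edges of $G(X)$ are $12,23,34,45,51,16,63$ and possibly $26$, and $\det(g_i,g_j)$ has the same nonzero sign for the first seven of these ordered pairs $ij$.*

*In each case $\dim\mathcal F(X)\le3$.*

**Proof.** ($\Leftarrow$) Let $f\in\operatorname{Range}(X)$ be nonnegative and supported on a clique of $G(X)$. We must show that $f=0$.

In case (i), the submatrix is CP-irreducible, so $f_1=\dots=f_5=0$. Being bad, it has rank three. So $v_1,\dots,v_5$ span $\mathbb R^3$, and $f=0$.

In case (ii), a nonzero vector $Vz\ge0$ has at most two zero entries. Its support therefore contains one of the pairs $14,25,36$ and is not a clique.

In case (iii), the support of $f$ lies in one of $\{1,2,6\}$, $\{3,2,6\}$, $\{3,4\}$, $\{4,5\}$, $\{5,1\}$. If $a$ is the first listed element of this set, then $\det(g_a,g_j)$ has the same nonzero sign for its other elements $j$. Hence $\sum_jf_jg_j=0$ forces $f=0$.

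($\Rightarrow$) The matrix $X$ is not CP, so by Theorem 1 its rank is three or four.

*Rank three.* Let $I$ index one generator $v_i$ on each extreme ray of $K$. We claim that $X_{II}$ is CP-irreducible. A nonzero nonnegative vector in its range has the form $(Vz)_I$ with $0\ne z\in K^*$. Since $X$ is CP-irreducible, there are orthogonal vectors $v_i,v_j$ with $v_i^Tz>0$ and $v_j^Tz>0$. Write each as a positive combination of generators indexed by $I$. Each combination uses a generator having positive inner product with $z$. These two generators are orthogonal, because all inner products are nonnegative. So the support of $(Vz)_I$ is not a clique, which proves the claim.

In particular $|I|\ge5$. If $|I|=5$, then $X_{II}$ is extremely bad by Corollary 1, and (i) holds. Also $\rho(X)\ge\rho(X_{II})=5$, so $\dim\mathcal F(X)=1$.

Let $|I|=6$, and number the generators cyclically. Suppose $v_a\perp v_b$. Choose orthonormal coordinates with $v_a,v_b$ on the first two positive axes. The first two coordinates of every $v_j$ are then nonnegative. We have the following facts.

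(a) The indices $a,b$ are not consecutive. Otherwise all third coordinates could be taken nonnegative, and $X$ would be CP.

(b) If $c,d$ lie on the same open arc between $a$ and $b$, then $v_c^Tv_d>0$. Indeed, their third coordinates have the same nonzero sign.

(c) No $v_a$ is orthogonal to two nonconsecutive generators, because $v_a^\perp\cap K$ is a proper face of $K$.

Take $G$ from Lemma 1. The inner normals of the facets of $K$ give nonnegative vectors in $\operatorname{Range}(X)$ supported on any four consecutive indices. So any four consecutive indices contain a non-edge of $G$.

Suppose $14$ is an edge. By (a), one of $13,24$ is a non-edge, and so is one of $46,15$. The combinations $(13,46)$ and $(24,15)$ violate (b), while $(13,15)$ and $(24,46)$ violate (c). Hence $14$ is a non-edge, and by symmetry so are $25$ and $36$. Thus (ii) holds, $\rho(X)\ge3$, and $\dim\mathcal F(X)\le3$.

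*Rank four.* Theorem 1 gives $\dim\mathcal F(X)\le10-7=3$. Applied to $G=G(X)$, it also gives a chordless cycle of winding number two, which we label $(1,2,3,4,5)$. Its five angles are smaller than $\pi$ and sum to $4\pi$. So each is positive, and any two have sum greater than $\pi$.

Column 6 of $X$ is nonzero, since otherwise the leading $5\times5$ submatrix would be CP-irreducible of rank four. Its support is not a clique. After a cyclic relabeling, vertex 6 is therefore adjacent to 1 and 3. By Lemma 4 it has at most one more neighbor.

Suppose this neighbor is 4. The winding numbers of $(6,1,2,3)$, $(6,3,4)$ and $(6,4,5,1)$ sum to two. The triangle contributes zero and each 4-cycle at most one, so both 4-cycles have winding number one. This gives
$$
\theta_{61}-\theta_{63}=2\pi-\theta_{12}-\theta_{23}>0,\qquad
\theta_{64}-\theta_{61}=2\pi-\theta_{45}-\theta_{51}>0.
$$
Since $\theta_{64}-\theta_{63}=\theta_{34}<\pi$, the vector $g_1$ is a positive combination of $g_3$ and $g_4$. An open half-plane containing $g_3,g_4,g_6$ then contains $g_1$ as well, contradicting (3) for $i=6$. The neighbor 5 is excluded by symmetry. So $G(X)$ is as stated in (iii).

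It remains to show that $\det(g_1,g_6)$ and $\det(g_6,g_3)$ are positive. If $26$ is an edge, (4) gives $\theta_{16}+\theta_{63}=\theta_{12}+\theta_{23}>\pi$, so both angles are positive. If it is not, (3) gives $X_{66}g_6=-X_{16}g_1-X_{36}g_3$. The claim then follows from $\det(g_1,g_3)<0$, which holds because $\pi<\theta_{12}+\theta_{23}<2\pi$. $\square$

All three cases occur. For (i), border an extremely bad $5\times5$ matrix with zeros. For (ii), take the circulant matrix with first row
$$
(4,\,3,\,1,\,0,\,1,\,3), \tag{7}
$$
which is the Gram matrix of the vectors $\sqrt2\,\bigl(1,\cos\frac{j\pi}{3},\sin\frac{j\pi}{3}\bigr)$. For (iii), apply Lemma 5 below to an extremely bad $5\times5$ matrix.

## 5. Constructing large CP-free faces

In this section we prove the lower bounds. We begin with a way of raising the order and the rank together.

**Lemma 5.** *Let $X$ be a CP-irreducible matrix of rank $r$, written as the Gram matrix of $v_1,\dots,v_n\in\mathbb R^r$, and let $0<\varepsilon<\|v_n\|$. Then the Gram matrix $X'$ of*
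$$
(v_1,0),\ \dots,\ (v_{n-1},0),\ (v_n,\varepsilon),\ (v_n,-\varepsilon)
$$
*is CP-irreducible of order $n+1$ and rank $r+1$.*

**Proof.** Clearly $X'$ is DNN of rank $r+1$. A vector in its range has the form $f'=(f_1,\dots,f_{n-1},f_n+t,f_n-t)$ with $f\in\operatorname{Range}(X)$. Suppose $f'\ge0$ is supported on a clique of $G(X')$. Then $f_n\ge|t|$, and $f\ge0$ is supported on a clique of $G(X)$. Hence $f=0$ and $t=0$. $\square$

We can now show that two zeros above the diagonal are enough for CP-irreducibility, even at rank $n-3$.

**Theorem 3.** *For every $n\ge8$ there is a CP-irreducible $X\in\mathcal D_n$ of rank $n-3$ with exactly two zeros above the diagonal. For this matrix, $\dim\mathcal F(X)=\binom{n-2}{2}-2$.*

**Proof.** For $n=8$, let $X=V\operatorname{Diag}(4,5,5,1,1)V^T$, where
$$
V=\begin{pmatrix}
1&1&0&1&0\\ 1&-1&0&1&0\\ 1&0&1&-1&0\\ 1&0&-1&-1&0\\
7&8&0&13&1\\ 7&-8&0&13&1\\ 7&0&8&-13&-1\\ 7&0&-8&-13&-1
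\end{pmatrix},
\quad\text{so that}\quad
X=\begin{pmatrix}
10&0&3&3&81&1&15&15\\
0&10&3&3&1&81&15&15\\
3&3&10&0&15&15&81&1\\
3&3&0&10&15&15&1&81\\
81&1&15&15&686&46&26&26\\
1&81&15&15&46&686&26&26\\
15&15&81&1&26&26&686&46\\
15&15&1&81&26&26&46&686
\end{pmatrix}.
$$
The columns of $V$ are independent, so $X$ is DNN of rank five.

Suppose $f=Vz\ge0$ is supported on a clique of $G(X)$. Then $\min(f_1,f_2)=\min(f_3,f_4)=0$, that is,
$$
|z_2|=z_1+z_4,\qquad |z_3|=z_1-z_4 .
$$
Hence $|z_2|+|z_3|=2z_1$, and
$$
0\le\min(f_5,f_6)+\min(f_7,f_8)=14z_1-8(|z_2|+|z_3|)=-2z_1 .
$$
It follows that $z_1=z_2=z_3=z_4=0$. Then $f_5=z_5=-f_7$ gives $z_5=0$. So $X$ is CP-irreducible.

The last row of $X$ is positive. Lemma 5 therefore creates no new zeros, and it again produces a positive last row. Applying it $n-8$ times gives the matrix of order $n$. This matrix has $\rho(X)=2$ by Lemma 1, and (2) gives the dimension. $\square$

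A large face need not force many summands, so for $\beta(n)$ we construct faces that are polyhedral. We choose the zeros so that the equations (1), together with nonnegativity, force diagonal dominance.

**Theorem 4.** *Let $h\ge1$, and let $S_1,\dots,S_p$ be distinct $h$-element subsets of $\{1,\dots,q\}$. Suppose that for all $k,l\in\{1,\dots,q\}$ some $S_i$ contains neither $k$ nor $l$. Then $\mathcal D_{p+q}$ has a polyhedral CP-free face of dimension at least $\binom{p+1}{2}-ph$.*

**Proof.** For $l=1,\dots,q$, let $b_l\in\{0,1\}^p$ be the indicator vector of $\{i:l\notin S_i\}$. By assumption, $b_k^Tb_l\ge1$ for all $k,l$. Choose $T>0$ so large that
$$
M_l:=\frac{T+p}{e^Tb_l}>\max(p,3h)\quad\text{for all }l.
$$
Put $c_l=M_lb_l-e$ and $Q_0=TI_p+ee^T$. Then
$$
Q_0c_l=TM_lb_l,\qquad c_k^TQ_0c_l=TM_l\bigl(M_kb_k^Tb_l-e^Tb_l\bigr)>0 .
$$
Let $V$ consist of the identity matrix $I_p$ followed by the rows $c_1^T,\dots,c_q^T$, and put $X=VQ_0V^T$. Then $X$ is DNN of rank $p$. Its zeros on or above the diagonal are exactly the $ph$ entries $(i,p+l)$ with $l\in S_i$. By (2), $\mathcal F(X)$ has at least the stated dimension.

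Let $VQV^T$ be a nonnegative matrix in the span of $\mathcal F(X)$. Then $Q\ge0$, and $(Qc_l)_i=0$ whenever $l\in S_i$. The vector $\sum_{l\in S_i}c_l$ has $i$th entry $-h$. For $j\ne i$, its $j$th entry is
$$
\sum_{l\in S_i\setminus S_j}M_l-h\ \ge\ 2h,
$$
because $S_i\setminus S_j$ is nonempty. Summing the equations $(Qc_l)_i=0$ over $l\in S_i$ therefore gives
$$
Q_{ii}\ge2\sum_{j\ne i}Q_{ij}\qquad(i=1,\dots,p). \tag{8}
$$
So $Q$ is diagonally dominant, and hence positive semidefinite. Thus $\mathcal F(X)$ is the set of all nonnegative matrices in its span, which is a polyhedral cone.

Finally, suppose $ff^T\in\mathcal F(X)$ with $0\ne f=Vz\ge0$. Then $0\ne z\ge0$, and (8) holds for $Q=zz^T$. Let $z_i$ be a smallest positive entry of $z$. By (8), $z_i\ge2\sum_{j\ne i}z_j$, so all other entries vanish. But then $f_{p+l}=-z_i<0$ for $l\in S_i$, a contradiction. Hence $\mathcal F(X)$ is CP-free. $\square$

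The upper and lower bounds now give our main result.

**Corollary 2.**

(i) *$\delta(6)=\beta(6)=3$. In particular, every $6\times6$ DNN matrix is a CP matrix plus at most three extremely bad matrices, and two do not always suffice.*

(ii) *$\delta(n)=\binom{n-2}{2}-2$ for every $n\ge8$, and $6\le\delta(7)\le8$.*

(iii) *For $n\ge5$, every $n\times n$ DNN matrix is a CP matrix plus at most $\binom{n-2}{2}-2$ extremely bad matrices. For all sufficiently large $n$, some such matrix requires at least $n^2/2-3n\lceil\log_2n\rceil$ of them.*

**Proof.** For (i), apply Theorem 4 with $p=q=3$, $h=1$ and $S_i=\{i\}$. Together with Lemma 2 and Theorem 2, this gives $3\le\beta(6)\le\delta(6)\le3$.

The upper bounds in (ii) are Corollary 1, and Theorem 3 attains them for $n\ge8$. For $n=7$, apply Lemma 5 to the circulant (7). The result has rank four and four zeros above the diagonal, so its face has dimension at least six.

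The upper bound in (iii) follows from Lemma 2 and Corollary 1. For the lower bound, take $h=\lceil\log_2n\rceil$, $q=2h$ and $p=n-2h$. For large $n$ we have $h\ge2$ and $\binom q2\le p\le2^h\le\binom qh$. For each pair in $\{1,\dots,q\}$, choose an $h$-element set avoiding it, and then add further $h$-element sets until there are $p$ distinct ones. Theorem 4 and Lemma 2 give
$$
\beta(n)\ge\frac{p^2}{2}-ph\ge\frac{n^2}{2}-3nh. \qquad\square
$$

We close with an application to optimization. For $A\in\mathcal S_n$, the minimum of $x^TAx$ over the standard simplex has the DNN relaxation
$$
\min\{\operatorname{tr}(AX): e^TXe=1,\ X\in\mathcal D_n\}. \tag{9}
$$
The relaxation is *exact* if its value is unchanged when $\mathcal D_n$ is replaced by $\mathcal C_n$; see [8] for a study of exactness. Proposition 1 of [5] shows that an inexact relaxation of the stable set problem on five vertices has a unique solution. Corollary 2 shows how far this uniqueness can fail in higher orders.

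**Proposition 1.** *Among the matrices $A\in\mathcal S_n$ for which (9) is inexact, the largest dimension of the optimal set of (9) is $2$ for $n=6$, and $\binom{n-2}{2}-3$ for $n\ge8$.*

**Proof.** Let $\gamma$ be the value of (9). The matrix $A-\gamma ee^T$ exposes a face $\mathcal F$ of $\mathcal D_n$. The optimal set is $\{X\in\mathcal F:e^TXe=1\}$, which has dimension $\dim\mathcal F-1$. Since the minimum over $\mathcal C_n$ is attained, (9) is inexact if and only if $\mathcal F$ is CP-free.

Every nonzero face $\mathcal F(X)$ arises in this way. Take $A=P+N$, where $P$ is the orthogonal projector onto $\operatorname{Null}(X)$ and $N$ is the zero-one matrix marking the zeros of $X$. The largest dimension is therefore $\delta(n)-1$, and Corollary 2 applies. $\square$

## References

[1] A. Afonin, R. Hildebrand, P.J.C. Dickinson, The extreme rays of the 6×6 copositive cone, J. Global Optim. 79 (2021) 153–190.

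[2] A. Berman, R. Grone, Bipartite completely positive matrices, Math. Proc. Cambridge Philos. Soc. 103 (1988) 269–276.

[3] A. Berman, N. Shaked-Monderer, Completely Positive Matrices, World Scientific, 2003.

[4] I.M. Bomze, W. Schachinger, R. Ullrich, New lower bounds and asymptotics for the cp-rank, SIAM J. Matrix Anal. Appl. 36 (2015) 20–37.

[5] S. Burer, K.M. Anstreicher, M. Dür, The difference between 5×5 doubly nonnegative and completely positive matrices, Linear Algebra Appl. 431 (2009) 1539–1552.

[6] S. Burer, H. Dong, Separation and relaxation for cones of quadratic forms, Math. Program. 137 (2013) 343–370.

[7] H. Dong, K.M. Anstreicher, Separating doubly nonnegative and completely positive matrices, Math. Program. 137 (2013) 131–153.

[8] Y.G. Gökmen, E.A. Yıldırım, On standard quadratic programs with exact and inexact doubly nonnegative relaxations, arXiv:2002.12659.

[9] J. Gouveia, B.F. Lourenço, Self-dual polyhedral cones and their slack matrices, arXiv:2207.11747.

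[10] C.L. Hamilton-Jester, C.-K. Li, Extreme vectors of doubly nonnegative matrices, Rocky Mountain J. Math. 26 (1996) 1371–1383.

[11] R. Hildebrand, The extreme rays of the 5×5 copositive cone, Linear Algebra Appl. 437 (2012) 1538–1547.

[12] Y. Lavi, A linear gap for the maximal cp-rank, arXiv:2610.02289.

[13] L. Lovász, A. Schrijver, Nullspace embeddings for outerplanar graphs, arXiv:1601.03434.

[14] J.E. Maxfield, H. Minc, On the matrix equation X′X = A, Proc. Edinburgh Math. Soc. 13 (1962) 125–129.

[15] M. Pfeffer, J.A. Samper, The cone of 5×5 completely positive matrices, arXiv:2108.11928.

[16] B. Ycart, Extrémales du cône des matrices de type non négatif, à coefficients positifs ou nuls, Linear Algebra Appl. 48 (1982) 317–330.
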